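# Cardinal Directions between Extended Objects: The Cost of Missing Constraints

Claude

*Autonomous unpublished manuscript*

## Abstract

In the cardinal direction calculus (CDC), consistency of complete networks of basic constraints is tractable. Liu and Li showed that it becomes NP-complete when constraints may be left unspecified. This paper determines how the difficulty depends on *which* constraints are missing. Let $H$ be the graph formed by the pairs of variables that are constrained in neither direction. We define a packing parameter $\kappa(H)$ and decide consistency of $n$-variable networks in time $2^{O(\kappa(H))}n^{O(1)}$. Conversely, given any graph $H$ on $h$ non-isolated vertices and an optimal packing, every 3-SAT instance with at most $\kappa(H)/36-\log h$ variables reduces in polynomial time to a network whose missing pairs are exactly the edges of $H$.

The problem is NP-complete even if each object lacks its relation to at most one other object. It is also NP-complete for unions of two consistent complete networks that agree on their common objects. When $H$ ranges over a hereditary class, the problem is in P if the class has bounded matching number and is NP-complete otherwise. All results hold both for connected and for possibly disconnected regions.

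## 1. Introduction

Directional information about extended objects, such as countries or lakes, is often known for some pairs of objects and not for others. The cardinal direction calculus (CDC), due to Goyal and Egenhofer [4] and formalized by Skiadopoulos and Koubarakis [13], is an expressive language for such information. It cuts the plane into nine tiles along the bounding box of a reference object and records which tiles the primary object enters. It has 218 basic relations for connected regions. The variant CDC$_d$, for possibly disconnected regions, has 511.

Liu, Zhang, Li and Ying [11] decided the consistency of *complete* networks of basic constraints in cubic time. Liu and Li [10] then proved that the problem is NP-complete for *possibly incomplete* basic networks, and Izmirlioglu and Erdem [8] carried this result to three dimensions.

These two results lie far apart. The networks built in [10] have only linearly many constraints, so almost every pair is unspecified. The motivation given there, which comes from Grigni et al. [5], is of another kind: relations are known within each of several maps and are missing only across maps. For the Interval Algebra and RCC8, merging two maps is trivial, because two consistent complete basic networks that agree on their common variables always have a consistent union [12]. This *patchwork property* underlies the treewidth algorithms of [2, 6]. Backdoors [9] give a general way to measure distance from a tractable class. To our knowledge, no earlier work determines which patterns of missing constraints make the CDC hard.

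This paper does so for every pattern. Call a pair of variables a *gap* if it is constrained in neither direction. The gaps form a graph $H$, to which we assign a number $\kappa(H)$, its *capacity*. Theorem 1 decides consistency in time $2^{O(\kappa(H))}n^{O(1)}$. Theorem 2 shows that every $H$, supplied with an optimal packing, can encode an arbitrary 3-SAT instance on $\kappa(H)/36-\log|V(H)|$ variables. The encoding adds polynomially many spatial variables, none of which lies in a gap. The construction has three consequences.

- Consistency is NP-complete when the gaps are pairwise disjoint. It is also NP-complete for the union of two consistent maps that agree where they overlap.
- For gap graphs from a hereditary class, consistency is in P if the class has bounded matching number, and is NP-complete otherwise.
- The running times in Table 1 hold. Under the Exponential Time Hypothesis (ETH) [7], each is optimal up to a constant factor in the exponent.

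| Restriction on the gaps | Sufficient time | Impossible under ETH |
|---|---|---|
| there are at most $k$ gaps | $2^{O(k)}n^{O(1)}$ | $2^{o(k)}n^{O(1)}$ |
| all gaps lie within a set of $k$ variables | $2^{O(k\log k)}n^{O(1)}$ | $2^{o(k\log k)}n^{O(1)}$ |
| some $k$ variables meet every gap | $n^{O(k)}$ | $\theta(k)\,n^{o(k)}$, for any function $\theta$ |

*Table 1: Three special cases. If every pair that is not a gap is constrained in both directions, the first upper bound also follows from [11] by trying all completions.*

From [10] we take the idea of representing a clause by a region that must pass through an opening in a barrier. The new difficulty is that we must state the relation of this region to every other object without knowing which opening it uses. Our barriers are arranged so that these relations do not depend on the truth assignment.

The algorithm uses inequalities between endpoints, as in [11, 14], and the cell test of [11]. Its analysis rests on a new bound for the number of linear extensions of a partial order. The distances used in that bound come from Stanley's transfer map [15] and have been applied to sorting under partial information [1, 16].

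Section 2 fixes the definitions. Section 3 gives the algorithm and Section 4 the reduction. Section 5 derives the consequences, and Section 6 concludes.

## 2. Cardinal Directions and Gaps: Definitions and Notation

A *region* is a nonempty bounded regular closed subset of the plane. It is *connected* if its interior is connected. The minimum bounding rectangle (mbr) of a region $b$ is
$$\mathcal M(b)=I_x(b)\times I_y(b)=[x^-(b),x^+(b)]\times[y^-(b),y^+(b)].$$
The lines through its sides divide the plane into nine closed tiles $NW(b)$, $N(b)$, $NE(b)$, $W(b)$, $O(b)$, $E(b)$, $SW(b)$, $S(b)$, $SE(b)$, where $O(b)=\mathcal M(b)$.

The basic relation $\mathsf{dir}(a,b)$ is the set of tile names $\chi$ with $a^\circ\cap\chi(b)\ne\varnothing$. Since the interior $a^\circ$ is open, it meets a tile if and only if it meets the interior of that tile. We write $\mathsf{ALL}$ for the basic relation consisting of all nine tiles.

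A *basic network* $\mathcal N$ has, for each ordered pair of distinct variables, at most one constraint $u\,\delta\,v$, which requires $\mathsf{dir}(u,v)=\delta$. It is *consistent* if it has a solution in connected regions (CDC) or in arbitrary regions (CDC$_d$). We denote the number of its variables by $n$. Logarithms are binary.

**Definition 1.** A *gap* of $\mathcal N$ is a pair $\{u,v\}$ such that neither $(u,v)$ nor $(v,u)$ carries a constraint. The *gap graph* has the gaps as edges, and its vertices are the variables that lie in some gap. The network is *two-sided* if every pair that is not a gap is constrained in both directions.

Our algorithm accepts all basic networks, while our reductions produce two-sided ones.

**Definition 2.** A *block* in a graph $H$ is a pair $(A,B)$ of disjoint nonempty vertex sets such that each vertex of $B$ is adjacent to every other vertex of $A\cup B$. The vertices of $A$ are *markers* and those of $B$ are *sliders*. A *packing* is a family of vertex-disjoint blocks, and its *weight* is
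$$\sum_{(A,B)}|B|\log(|A|+1).$$
The *capacity* $\kappa(H)$ is the largest weight of a packing.

Intuitively, each slider chooses one of $|A|+1$ positions among the markers of its block. A single edge gives weight $1$, a star with $d$ leaves gives $\log(d+1)$, and a clique on $2k$ vertices gives $k\log(k+1)$.

**Lemma 1.** *If $H$ has $h\ge 2$ vertices and matching number $\nu$, then*
$$\nu\le\kappa(H)\le\min\{|E(H)|,\;2\nu\log h\}.$$

*Proof.* A matching is a packing. A block contains at least $|A||B|\ge|B|\log(|A|+1)$ edges. The set $B$ together with one marker is a clique, which contains a matching with at least $|B|/2$ edges. Hence a packing has at most $2\nu$ sliders, and each contributes at most $\log h$. ∎

## 3. Consistency Checking by Ordering Endpoints

Let $\mathcal N$ be a basic network with gap graph $H$, and write $\kappa=\kappa(H)$.

### 3.1 The orders implied by a network

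Regard $x^-(v)$ and $x^+(v)$ as unknowns, called *endpoints*. The system $S_x$ contains $x^-(v)<x^+(v)$ for each variable $v$. For each constraint $u\,\delta\,v$ and each $e\in\{x^-(v),x^+(v)\}$, it also contains

- $x^-(u)<e$ if $\delta$ has a tile to the left of the line $x=e$, and $x^-(u)\ge e$ otherwise;
- $x^+(u)>e$ if $\delta$ has a tile to the right of that line, and $x^+(u)\le e$ otherwise.

Every solution of $\mathcal N$ satisfies $S_x$.

Read all these inequalities as weak ones, take the reflexive transitive closure, and identify endpoints that are each below the other. This gives a partial order $P_x$ on classes of endpoints. If a strict inequality of $S_x$ has both sides in one class, then $\mathcal N$ is inconsistent. Otherwise, every linear extension of $P_x$ gives a solution of $S_x$, in which each endpoint takes the rank of its class as its value. Define $S_y$ and $P_y$ in the same way.

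A single constraint compares all the $x$-endpoints of its two variables. Therefore:

$(\ast)$ *Two endpoints in incomparable classes of $P_x$ belong to two distinct variables that form a gap.*

**Lemma 2.** *A consistent network has a solution whose endpoints are the ranks in some linear extensions of $P_x$ and $P_y$.*

*Proof.* Take a solution and call its endpoint values *old*. Sort the classes of $P_x$ by their old values, breaking ties by a fixed linear extension of $P_x$. The result is a linear extension, and we call its ranks the *new* values. The old value of an endpoint is a nondecreasing function of its new value. Do the same for $P_y$.

Fix a variable $u$. Call an endpoint $e$ *relevant* if it belongs to a variable $v$ with a constraint $u\,\delta\,v$. The system $S_x$ decides which of
$$e\le x^-(u),\qquad x^-(u)<e<x^+(u),\qquad e\ge x^+(u)$$
holds, so the same case holds for the old and the new values.

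Define a map $\alpha$ from the new interval $I_x(u)$ to the old one. It sends new values to old values at the two ends and at the relevant endpoints between them, and it is linear in between. Then $\alpha$ is continuous, nondecreasing and surjective, and it sends interior points to interior points. Define $\beta$ likewise on $I_y(u)$, and put
$$\Phi=\alpha\times\beta,\qquad U=\Phi^{-1}(u^\circ),\qquad u'=\overline U,$$
where $u^\circ$ is the interior of the old region.

The set $U$ is open in the plane, so $u'$ is a region. The old interior comes arbitrarily close to each side of the old rectangle, and only the corresponding new side is mapped to that side. Hence $\mathcal M(u')$ is the new rectangle.

The map $\Phi$ is a continuous surjection between compact sets and has connected fibres. Preimages of connected sets under such a map are connected. So if $u$ is connected, then $U$ is connected, and so is the interior of $u'$.

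Finally, consider a constraint $u\,\delta\,v$ and a point $z\in U$. If $z$ lies in a new tile of $v$, then $\Phi(z)$ lies in the old tile of the same name. Thus $U$ meets only tiles in $\delta$. For each $\chi\in\delta$, the set $u^\circ$ contains an interior point of the old tile $\chi(v)$, and any preimage of that point must lie in the new tile $\chi(v)$. So $U$ meets exactly the tiles in $\delta$. The same holds for the interior of $u'$, in which $U$ is dense. ∎

The next test is essentially that of [11].

**Lemma 3.** *Given a rectangle with integer coordinates in $[1,2n]$ for each variable, one can decide in polynomial time whether $\mathcal N$ has a solution with these mbrs.*

*Proof.* Since $\mathsf{dir}(u,v)$ depends on $v$ only through $\mathcal M(v)$, the variables can be treated separately. Call a unit grid cell *allowed* for $u$ if it lies in the rectangle of $u$ and, for every constraint $u\,\delta\,v$, in a tile belonging to $\delta$.

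If a suitable region $u$ exists, then the cells meeting $u^\circ$ are allowed, and their union has the same mbr and relations as $u$. If $u$ is connected, these cells are connected through common sides. In CDC$_d$ it therefore suffices to test the union of all allowed cells. In the CDC it suffices to test each of its side-connected components. ∎

### 3.2 Counting the orders

Write $e(P)$ for the number of linear extensions of a partial order $P$.

**Lemma 4.** *We have $e(P_x)\le2^{88\kappa}$, and the same bound holds for $P_y$.*

*Proof.* Write $P=P_x$. Choose a representative endpoint in each class and call its variable the *owner* of the class. A variable owns at most two elements of $P$. By $(\ast)$, incomparable elements have distinct owners, adjacent in $H$.

Fix a maximum matching of $H$, and let $C$ be the set of elements whose owners it covers. Then $P\setminus C$ is a chain, and $|C|\le4\kappa$ by Lemma 1.

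For a linear extension $L:P\to\{1,\dots,|P|\}$ and $z\in P$, put
$$\ell_z=L(z)-\max\{L(z'):z'<z\},$$
where $\max\varnothing=0$. Let $J_z$ consist of the $\ell_z-1$ positions immediately before $L(z)$. Two facts follow from this definition.

(a) The element at any position in $J_z$ is incomparable with $z$.

(b) If $z\ne z'$ and $J_z\cap J_{z'}\ne\varnothing$, then $z$ and $z'$ are incomparable.

*Step 1: choosing an extension.* The numbers $(\ell_z)_{z\in C}$ determine $L$. Indeed, suppose that the positions before $p$ have been filled. If some unplaced $z\in C$ has all its predecessors placed, and the maximum in the definition of $\ell_z$ equals $p-\ell_z$, then $z$ occupies position $p$. Otherwise position $p$ holds the least unplaced element of the chain $P\setminus C$.

Since $\sum_{\ell\ge1}1/(\ell(\ell+1))=1$, it follows that
$$\sum_L\ \prod_{z\in C}\frac1{\ell_z(\ell_z+1)}\le1 .$$
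We may therefore fix an extension $L$ with $e(P)\le\prod_{z\in C}\ell_z(\ell_z+1)$.

*Step 2: forming blocks of elements.* A *segment of level* $j\ge1$ is a set of positions of the form $\{i4^j+1,\dots,(i+1)4^j\}$. For $z\in C$, let $D_z$ be a segment of largest level contained in $J_z$, and let $j_z$ be its level. If there is no such segment, put $j_z=0$.

Any $2\cdot4^j-1$ consecutive positions contain a segment of level $j$. Hence $\ell_z+1\le2\cdot4^{j_z+1}$, which gives
$$\log e(P)\le4\sum_{z\in C}j_z+6|C|. \tag{1}$$

In order of increasing level, let each segment $D$ of level $j$ reserve $2^j-1$ of its positions that have not been reserved before. This is possible because segments are nested or disjoint, and the segments contained in $D$, including $D$ itself, require only
$$\sum_{i=1}^j4^{j-i}(2^i-1)<4^j$$
positions.

Let $A_D$ be the set of elements at the positions reserved by $D$, and let $B_D=\{z\in C:D_z=D\}$. The sets $A_D$ are pairwise disjoint, as are the sets $B_D$. By (a) and (b), $A_D\cap B_D=\varnothing$, and each element of $B_D$ is incomparable with every other element of $A_D\cup B_D$. Moreover,
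$$\sum_D|B_D|\log(|A_D|+1)=\sum_{z\in C}j_z .$$

*Step 3: making the blocks disjoint in $H$.* Let each variable choose, independently and uniformly, one of its two endpoints and one of the two letters $A,B$. Keep an element in $A_D$ if its owner chose its representative and the letter $A$. Keep an element in $B_D$ by the same rule with the letter $B$.

Each variable is now used at most once. So the owners of the kept elements form a packing in $H$, after we discard the pairs with an empty side.

Let $X_D$ and $Y_D$ count the elements kept in $A_D$ and $B_D$. They are independent, because the two sets have disjoint sets of owners. Their expectations are $|A_D|/4$ and $|B_D|/4$. By concavity,
$$\log(X_D+1)\ge\frac{X_D}{|A_D|}\log(|A_D|+1).$$
The expected weight of the packing is therefore at least $\frac1{16}\sum_zj_z$. Hence $\sum_zj_z\le16\kappa$, and (1) gives $\log e(P)\le64\kappa+24\kappa$. ∎

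**Theorem 1.** *In both the CDC and CDC$_d$, consistency of a basic network with $n$ variables and gap graph $H$ can be decided in time $2^{176\kappa(H)}n^{O(1)}$.*

*Proof.* Compute $P_x$ and $P_y$, and reject if a strict inequality lies within a class. Enumerate all pairs of linear extensions by backtracking, which has polynomial delay, and apply Lemma 3 to each pair. Lemma 2 gives correctness and Lemma 4 gives the running time. ∎

The algorithm does not need to compute $\kappa(H)$. Guessing the two extensions also shows that consistency is in NP.

## 4. A Reduction with Prescribed Gaps

Fix a graph $H$ without isolated vertices and a packing $(A_1,B_1),\dots,(A_m,B_m)$, with each $A_i$ linearly ordered. For $a\in A_i$ and $b\in B_i$, introduce a propositional variable $p_{ab}$, said to belong to block $i$.

**Definition 3.** A CNF formula $\psi$ in these variables is *admissible* if each clause is nonempty, has only positive or only negative literals, and contains at most one variable from each block. A *threshold assignment* is a truth assignment in which, for each slider $b$, the markers $a$ with $p_{ab}$ true form an initial segment of their block.

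We first encode admissible formulas, and then show that they can express 3-SAT. The method is to describe a family of geometric configurations and to prove that the relations to be specified are the same throughout the family. We use the same letter for a spatial variable and its region.

### 4.1 Regions for propositional variables

Choose distinct rationals $\xi_a\in(0,1)$ for the markers, increasing along each $A_i$. Choose distinct rationals $\rho_b\in(0,1)$ for the sliders. A *setting* $\sigma$ gives each slider a number $\sigma_b\in(0,1)$ different from all the $\xi_a$. It defines a truth assignment by
$$p_{ab}\text{ is true}\iff\xi_a<\sigma_b .$$
Every threshold assignment arises in this way.

Let $\Omega=[0,10m+20]^2$ and $Z_i=(10i-1,10i+1)$. The following regions are called *boxes*:
$$
\begin{aligned}
t&=[3,\,10m+17]^2,\\
f_i&=[10i-7,\,10i+7]^2 &&(1\le i\le m+1),\\
a&=[10i-7,\,10i+\xi_a]\times[10i-7,\,10i-\xi_a] &&(a\in A_i),\\
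b&=[10i+\sigma_b,\,10i+7+\rho_b]\times[10i-\sigma_b,\,10i+7+\rho_b] &&(b\in B_i).
\end{aligned}
$$
All boxes lie in $t$. The *frames* $f_i$ form an overlapping chain along the diagonal. The upper right corner of every box is independent of $\sigma$.

The upper right corner of $a\in A_i$ and the lower left corner of $b\in B_i$ lie on one line of slope $-1$. If $p_{ab}$ is true, there is a vertical opening between the two boxes: $x^+(a)<x^-(b)$. If it is false, there is a horizontal opening: $y^+(a)<y^-(b)$.

To prevent both openings from occurring together, each marker $a\in A_i$ receives a *guard*
$$
\begin{aligned}
g_a={}&\{(x,y)\in\Omega:x\le1\text{ or }y\le1\}\\
&\cup\ [0,10i+\xi_a]\times[0,10i+2]\ \cup\ [0,10i+2]\times[0,10i-\xi_a].
\end{aligned}
$$
It is connected and has mbr $\Omega$.

Vertices of $H$ outside the packing are called *spare*, and each is interpreted as $\Omega$. The frames, the guards and $t$ are new variables, not vertices of $H$.

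**Lemma 5.** *Let $u,v$ be distinct boxes, guards or spare variables that are not adjacent in $H$. Then $\mathsf{dir}(u,v)$ is independent of $\sigma$. Moreover, for $a\in A_i$ and $b\in B_i$,*
$$NE\notin\mathsf{dir}(g_a,a),\qquad O\in\mathsf{dir}(g_a,b).$$

*Proof.* The guard $g_a$ avoids the interior of $NE(a)$. The lower left corner of $b$ is an interior point of $g_a$, whether $\sigma_b<\xi_a$ or $\sigma_b>\xi_a$. The guard meets the tiles $NW,W,SW,S,SE$ of $b$ along the left and bottom sides of $\Omega$, and it misses $N(b)$, $NE(b)$ and $E(b)$. Thus, in every setting,
$$\mathsf{dir}(g_a,b)=NW{:}W{:}O{:}SW{:}S{:}SE,\qquad\mathsf{dir}(b,g_a)=O .$$

Only sliders depend on $\sigma$, and we may move them one at a time. Consider a pair consisting of a slider $b\in B_i$ and another region. The markers and other sliders of block $i$ are adjacent to $b$ in $H$, and the guards of block $i$ have just been treated.

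Every remaining region is a rectilinear polygon with no corner coordinate in $Z_i$. Take increasing homeomorphisms of the two axes that are the identity outside $Z_i$ and whose product moves $b$ to its new position. This product preserves $\mathsf{dir}$ and maps the other region onto itself. ∎

### 4.2 Regions for clauses

Let $c$ be a clause of an admissible formula. Define its *barrier* $F_c$ as follows. For each $i\in\{1,\dots,m+1\}$, if a variable $p_{ab}$ of block $i$ occurs in $c$, put $a$ and $b$ into $F_c$. Otherwise put $f_i$ into $F_c$. In particular, $f_{m+1}\in F_c$.

The new spatial variable $v_c$ is interpreted as
$$
v_c=\overline{\Omega\setminus\bigcup_{w\in F_c}N(w)}\quad\text{if $c$ is positive},\qquad
v_c=\overline{\Omega\setminus\bigcup_{w\in F_c}E(w)}\quad\text{if $c$ is negative}.
$$
For a positive clause, this is a square with vertical strips removed from above. It retains the left, bottom and right margins of width $3$. It is therefore connected and has mbr $\Omega$. The negative case is symmetric.

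Call a box $w\ne t$ *shaded* by $c$ if $w\in F_c$, or if $w$ is a marker and $F_c$ contains a marker $a$ of the same block such that

- $\xi_w<\xi_a$, when $c$ is positive;
- $\xi_w>\xi_a$, when $c$ is negative.

This notion does not depend on $\sigma$.

**Lemma 6.** *Let $w\ne t$ be a box. In every setting, $\mathsf{dir}(v_c,w)=\mathsf{ALL}$ if $w$ is not shaded. If $w$ is shaded, then $\mathsf{dir}(v_c,w)$ consists of all tiles except $N$ for positive $c$, and all tiles except $E$ for negative $c$. If the setting satisfies $c$, then $\mathsf{dir}(v_c,t)=\mathsf{ALL}$.*

*Proof.* Suppose that $c$ is positive. For any box, including $t$, the three margins meet all tiles other than $O$ and $N$.

*The tile $O$.* Every box has an interior point $(d,d)$ with $d=10i\pm2$ for some $i$. If $(d,d)\in N(f)$ for some $f\in F_c$, then $y^+(f)\le d\le x^+(f)$. For a frame or a slider, this puts $d$ in an interval $[10j+7,10j+8)$. For a marker, it puts $d$ in some $Z_j$. Neither is possible. So $(d,d)\in v_c^\circ$, and the tile $O$ is met.

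*The tile $N(w)$ for $w\ne t$.* If $w$ is shaded, then $N(w)\subseteq N(f)$ for some $f\in F_c$, so $v_c^\circ$ misses $N(w)$.

Suppose that $w$ is not shaded, and let $z$ be its upper right corner. If $z\in N(f)$ with $f\in F_c$, then $f\ne w$ and
$$x^+(w)\le x^+(f),\qquad y^+(w)\ge y^+(f). \tag{2}$$
The upper right corners of frames and sliders are distinct points of the diagonal, with coordinates outside every $Z_j$. Those of the markers of block $j$ lie in $Z_j\times Z_j$. So (2) forces $w$ and $f$ to be markers of one block with $\xi_w<\xi_f$, and then $w$ is shaded. This contradiction shows that $z\in v_c^\circ$. Hence $N(w)$ is met.

*The tile $N(t)$.* Suppose that $p_{ab}$ occurs in $c$, belongs to block $i$, and is true. Choose $x_0$ with $10i+\xi_a<x_0<10i+\sigma_b$. The line $x=x_0$ misses $N(a)$ and $N(b)$. Every other member of $F_c$ has its $x$-projection in $[10j-7,10j+8]$ for some $j\ne i$, and this interval is disjoint from $Z_i$. The line therefore misses all the removed strips, and $v_c^\circ$ meets $N(t)$.

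For a negative clause, exchange the two axes. This reverses the order of the corners within each block, which accounts for the reversed inequality in the definition of shading. The line $y=y_0$ passes between $a$ and $b$ for a suitable $y_0\in Z_i$ when $p_{ab}$ is false. ∎

**Definition 4.** For an admissible formula $\psi$, the network $\mathcal N(H,\psi)$ has as variables the boxes, the guards, the spare variables, and one variable $v_c$ for each clause. It contains $v_c\ \mathsf{ALL}\ t$ for each $c$. Every other ordered pair of distinct variables that is not an edge of $H$ receives the relation that it has in all settings.

This is well defined. If the reference object has mbr $\Omega$, the relation is $O$. All other cases are covered by Lemmas 5 and 6. The network is two-sided, has gap graph exactly $H$, and can be computed in polynomial time.

**Proposition 1.** *If a threshold assignment satisfies $\psi$, then $\mathcal N(H,\psi)$ has a solution in connected regions. If $\mathcal N(H,\psi)$ has a solution in arbitrary regions, then $\psi$ is satisfiable.*

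*Proof.* For the first statement, take a setting that defines the assignment and use the regions above.

For the second, take any solution. No pair involving $t$ or a frame is a gap. The inequalities $S_x$ and $S_y$ for these pairs give
$$
\begin{gathered}
\mathcal M(w)\subseteq\mathcal M(t)\quad\text{for every box }w,\\
x^-(f_1)\le x^-(t),\qquad x^-(f_{i+1})<x^+(f_i),\qquad x^+(t)\le x^+(f_{m+1}),\\
x^-(a)\le x^-(f_i),\qquad x^+(f_i)\le x^+(b)\qquad(a\in A_i,\ b\in B_i),
\end{gathered}
$$
and the same inequalities for $y$. In particular, the intervals $I_x(f_i)$ cover $I_x(t)$.

Declare $p_{ab}$ true if and only if $x^+(a)<x^-(b)$ in the solution.

Let $c$ be positive, and choose $(x,y)\in v_c^\circ\cap N(t)$. Then $y\ge y^+(w)$ for every box $w$. The constraints exclude $N(w)$ for each $w\in F_c$, so $x\notin I_x(w)$ for these $w$.

Choose $i$ with $x\in I_x(f_i)$. Then $f_i\notin F_c$, so $c$ contains a variable $p_{ab}$ of block $i$, and $a,b\in F_c$. We have $x^-(a)\le x\le x^+(b)$, while $x$ lies in neither $I_x(a)$ nor $I_x(b)$. Hence $x^+(a)<x<x^-(b)$, and $c$ is satisfied.

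For a negative clause $c$, the symmetric argument gives a variable $p_{ab}$ of $c$ with $y^+(a)<y^-(b)$. If $p_{ab}$ were true, we would have $O(b)\subseteq NE(a)$. But $g_a^\circ$ meets $O(b)$ and misses $NE(a)$. So $p_{ab}$ is false, and $c$ is satisfied. ∎

The second half of this proof uses no constraint between two vertices of $H$. This is why $H$ may have arbitrary edges besides those of the packing.

### 4.3 From 3-SAT to admissible formulas

A clause may use each block only once. We therefore divide the packing into six layers with matching sliders.

**Lemma 7.** *Let $H$ have $h$ vertices and a packing of weight $W>36\log h$. In polynomial time one can find integers $r_1,\dots,r_k\ge1$ and a packing whose blocks are divided into six layers, with the following properties. Layer $\lambda$ has sliders $b_{\lambda,1},\dots,b_{\lambda,k}$, the block of $b_{\lambda,j}$ has at least $2^{r_j}-1$ markers, and*
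$$\sum_jr_j\ge W/36-\log h .$$

*Proof.* We first assign ranks to sliders, treating each block $(A,B)$ separately.

If $|A|\le5$, the block has weight less than $3|B|$. Replace it by at least $|B|/2$ disjoint single-edge blocks, as in Lemma 1, and give each new slider rank $1$.

If $|A|\ge6$, choose six disjoint subsets of $A$, each of size $q=\lfloor|A|/6\rfloor$. Give each slider of $B$ the rank $r=\lfloor\log(q+1)\rfloor\ge1$. Since $|A|+1\le6(q+1)<6\cdot2^{r+1}$, we have $\log(|A|+1)<r+4\le5r$.

The ranks sum to at least $W/6$, and each is at most $\log h$. List the sliders by nonincreasing rank $R_1\ge R_2\ge\cdots$ and cut the list into $k$ consecutive groups of six, discarding an incomplete last group. Let $b_{\lambda,j}$ be the $\lambda$th member of group $j$, and put $r_j=R_{6j}$. Taking missing terms to be zero, we have $6r_j\ge R_{6j}+\dots+R_{6j+5}$. Thus $6\sum_jr_j\ge W/6-5\log h$.

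A single-edge block goes to the layer of its slider. For a block with $|A|\ge6$, its sliders in layer $\lambda$, if there are any, form a new block with the $\lambda$th chosen subset of $A$. ∎

**Theorem 2.** *Suppose we are given a graph $H$ with $h$ vertices, none isolated, a packing in $H$ of weight $W$, and a 3-CNF formula $\phi$ with $s$ variables, where $1\le s\le W/36-\log h$. In polynomial time one can construct a two-sided basic network with gap graph exactly $H$ such that:*

- *if $\phi$ is satisfiable, the network has a solution in connected regions;*
- *if $\phi$ is unsatisfiable, the network has no solution, even in possibly disconnected regions.*

*Proof.* Repeat literals if necessary so that each clause has exactly three. Apply Lemma 7 and divide the variables of $\phi$ into sets $V_j$ with $|V_j|\le r_j$. Ignore the indices $j$ for which $V_j$ is empty. Number the truth assignments of $V_j$ by $0,\dots,d_j$, where $d_j=2^{|V_j|}-1<h$.

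For a slider $b$ and $i\ge1$, write $[b\ge i]$ for $p_{ab}$, where $a$ is the $i$th marker of the block of $b$. Let $[b\ge0]$ be the constant true. For $\mu\in\{1,2,3\}$ and $0\le i\le d_j$, put
$$T(\mu,j,i)=[b_{\mu,j}\ge i]\wedge[b_{\mu+3,j}\ge d_j-i].$$
Read this as "copy $\mu$ of $V_j$ has assignment $i$". The formula $\psi$ has three kinds of clauses.

1. $[b_{\mu,j}\ge i+1]\vee[b_{\mu+3,j}\ge d_j-i]$, for all $\mu$, $j$ and $0\le i<d_j$.
2. $\neg T(\mu,j,i)\vee\neg T(\mu',j,i')$, whenever $\mu\ne\mu'$ and $i\ne i'$.
3. $\neg T(1,j_1,i_1)\vee\neg T(2,j_2,i_2)\vee\neg T(3,j_3,i_3)$, whenever $\phi$ has a clause $l_1\vee l_2\vee l_3$ such that, for each $\mu$, the variable of $l_\mu$ lies in $V_{j_\mu}$ and assignment $i_\mu$ falsifies $l_\mu$.

Clauses of the first kind are positive. The others are negative once the negations are expanded and constants removed. Each clause is nonempty and contains at most one variable from each layer. Thus $\psi$ is admissible, and its size is polynomial in $h+|\phi|$.

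Suppose that $\phi$ has a satisfying assignment, whose restriction to $V_j$ has number $i_j$. Make exactly the first $i_j$ variables of $b_{\mu,j}$ true, and exactly the first $d_j-i_j$ variables of $b_{\mu+3,j}$. Make all remaining variables false. This is a threshold assignment. It satisfies the clauses of the first kind, and $T(\mu,j,i)$ holds exactly when $i=i_j$. So it satisfies $\psi$.

Conversely, take any assignment satisfying $\psi$. For each $\mu$ and $j$, choose the largest $i\le d_j$ for which $[b_{\mu,j}\ge i]$ is true. Then $T(\mu,j,i)$ holds, trivially if $i=d_j$ and by a clause of the first kind otherwise. By the clauses of the second kind, the chosen $i$ does not depend on $\mu$. By those of the third kind, the resulting assignment satisfies $\phi$.

Proposition 1 now shows that $\mathcal N(H,\psi)$ has the required properties. ∎

## 5. The Boundary of Tractability

Every statement in this section holds for both the CDC and CDC$_d$. A *map* is a consistent complete basic network.

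**Corollary 1.** *Consistency of two-sided basic networks is NP-complete under each of the following restrictions:*

1. *The gaps are pairwise disjoint.*
2. *The gap graph is a complete graph.*
3. *The gap graph is a balanced complete bipartite graph, and the network is the union of two maps that agree on their common variables.*

*Proof.* Satisfiability is NP-complete for 3-CNF formulas in which each clause is entirely positive or entirely negative [3]. Given such a formula with $m$ variables, give each variable its own single-edge block. The formula is then admissible, and every assignment is a threshold assignment.

Apply Proposition 1 with $H$ equal to this matching, to $K_{2m}$, or to the graph $K_{m,m}$ joining all markers to all sliders.

In the last case, deleting all markers or deleting all sliders leaves a complete network. The whole network is the union of these two. It remains to show that each is consistent.

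Fix any setting, remove the deleted boxes from every barrier $F_c$, and form the regions $v_c$ from the smaller barriers. The proof of Lemma 6 gives the same relations to all remaining boxes other than $t$. Let $i$ be a block that occurs in $c$. If the markers were deleted, the lines $x=10i-1$ and $y=10i-1$ miss all boxes of the barrier. If the sliders were deleted, the lines $x=10i+1$ and $y=10i+1$ do. In either case $\mathsf{dir}(v_c,t)=\mathsf{ALL}$, so we have a solution in connected regions. ∎

A class of graphs is *hereditary* if it is closed under isomorphism and induced subgraphs.

**Theorem 3.** *Let $\mathcal H$ be a hereditary class, and consider basic networks whose gap graph is promised to lie in $\mathcal H$. Their consistency problem is in P if the graphs in $\mathcal H$ have bounded matching number. Otherwise it is NP-complete, even for two-sided networks.*

*Proof.* The first statement follows from Lemma 1 and Theorem 1.

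For the second, we use a standard Ramsey argument. Given $k$, take a graph in $\mathcal H$ with a sufficiently large matching $a_1b_1,a_2b_2,\dots$. Colour each pair $i<j$ according to which of $a_ia_j$, $b_ib_j$, $a_ib_j$, $b_ia_j$ are edges. Pass to $2k$ indices on which the colour is constant.

If the $a_i$ or the $b_i$ are pairwise adjacent, we obtain $K_k$. Suppose that they are not. If $a_ib_j$ is an edge for all $i<j$, then the first $k$ of the $a_i$ and the last $k$ of the $b_i$ induce $K_{k,k}$. The case of $b_ia_j$ is symmetric. In the remaining case the matching is induced.

One of these three outcomes occurs for infinitely many $k$. By heredity, $\mathcal H$ contains all complete graphs, all $K_{k,k}$, or all matchings. Corollary 1 applies. ∎

ETH states that there is an $\varepsilon>0$ such that 3-SAT with $s$ variables cannot be solved in time $O(2^{\varepsilon s})$.

**Corollary 2.** *The upper bounds in Table 1 hold, and ETH implies the lower bounds there. Consistency is in P for networks with $O(\log n)$ gaps. Under ETH, it is not in P for networks with at most $\gamma(n)$ gaps, for any function with $\gamma(n)/\log n\to\infty$.*

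*Proof.* In the three rows of the table, $\kappa$ is at most $k$, $k\log k$ and $2k\log n$, respectively. This follows from Definition 2 and Lemma 1. Theorem 1 gives all the upper bounds.

For the lower bounds, let $\phi$ have $s$ variables, with $s$ large. After removing duplicates it has $O(s^3)$ clauses. We apply Theorem 2 to three graphs.

*First row.* Take a matching with $k=72s$ edges. Then $W/36-\log h=2s-\log(144s)\ge s$, and the network has size polynomial in $s$. An algorithm running in time $2^{o(k)}n^{O(1)}$ would refute ETH.

For the statement about $\gamma$, fix $\varepsilon>0$ and pad this network to $n=\lceil2^{\varepsilon s}\rceil$ variables. The added variables are interpreted as $\Omega$ and are fully constrained, so they create no gaps. For large $s$ we have $\gamma(n)\ge72s$. A polynomial algorithm would therefore solve 3-SAT in time $2^{O(\varepsilon s)}$ for every $\varepsilon>0$.

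*Second row.* Take $K_k$ as one block with $k/2$ markers and $k/2$ sliders. The least even $k$ for which Theorem 2 applies satisfies $k\log k=O(s)$, and the network again has size polynomial in $s$.

*Third row.* Fix $k\ge144$ and put $r=\lceil72s/k\rceil$. Take $k$ disjoint stars, each with $2^r-1$ leaves, and use the centres as sliders. For large $s$,
$$W/36-\log h=kr/36-r-\log k\ge kr/72\ge s .$$
The $k$ centres meet every gap. The network is constructed in time $2^{O(s/k)}(ks)^{O(1)}$, with absolute constants. By choosing $k$ large, an algorithm running in time $\theta(k)n^{o(k)}$ would solve 3-SAT in time $O(2^{\varepsilon s})$ for any prescribed $\varepsilon>0$. ∎

## 6. Conclusion

The NP-hardness theorem of Liu and Li survives when a network is almost complete: one missing relation per object is enough, and so is the overlap of two maps. More generally, the capacity of the gap graph bounds the exponent of the running time. Up to a constant factor and a logarithmic term, it is also a lower bound on the number of 3-SAT variables that the gaps can encode. Under ETH, the hardness result cannot be pushed to $O(\log n)$ gaps, but it rules out polynomial time for every faster-growing bound on their number.

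The constants in Theorems 1 and 2 are far apart, and we have not tried to optimize them. Our two-map instances also share many objects. We do not know the complexity of merging two maps that share only a bounded number of objects.
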